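\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bE}{\boldsymbol E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\I}{\mathrm I}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\ave}{ave}

\begin{document}
\title{Fluid heterogeneity detection from any number of Gaussian particle paths: null distributions and minimax rates for $0<\alpha<2$}
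\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Crizer, Schoenfisch, Hill and Didier proposed tests of whether a fixed number of tracer particles share the same diffusivity and diffusion exponent $\alpha$, for $0<\alpha<3/2$. We study any number $\nu$ of independent Gaussian paths of length $N$, with $\alpha$ in an arbitrary compact subinterval of $(0,2)$. Each spectrum is a power law up to a relative error $O(|x|^\beta)$, $0<\beta\le2$, and polynomial trends are allowed. We construct statistics whose null distributions approach Fisher's $F$ laws under an explicit condition on the lag, whether or not $\nu$ grows. For known error bounds on the spectra, we prove that the minimax detection rate is $\max\{(Nw)^{-\beta/(2\beta+1)},N^{-\beta}\}$. Here $w=\sqrt\nu$ for heterogeneity within a fluid, and $w$ is the smaller sample size when two fluids are compared. For unknown $\beta$, a null hypothesis of equal spectra and $\nu$ between $\log\log N$ and a suitable power of $N$, the optimal rate within a fluid is obtained with $w=\sqrt{\nu/\log\log N}$.
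\end{abstract}

\section{Introduction}

This paper determines, up to constant factors, the smallest amount of fluid heterogeneity that can be detected from $\nu$ independent particle paths of length $N$, and gives tests that detect it. The particle motion is Gaussian and fractional, as in the work of Zhang, Crizer, Schoenfisch, Hill and Didier \cite{Z}. Compared with theirs, our results cover more diffusion exponents, allow any number of paths and have optimal accuracy.

The position $X$ of a tracer in a complex fluid is commonly summarized by the law
\[
\bbE X^2(t)\approx\sigma^2t^\alpha,\qquad \bxi=(\log\sigma^2,\alpha).
\]
One estimates $\bxi$ from the time-averaged mean squared displacement (TAMSD) at large lags $\tau$. Didier and Zhang \cite{DZ} showed that the TAMSD has a Gaussian limit for $\alpha\le3/2$ and a Rosenblatt-type limit for $\alpha>3/2$. The main result of \cite{Z} (Proposition C.1 there) is the asymptotic normality of a bias-corrected regression estimator of $\bxi$ for $0<\alpha<3/2$. It is the basis of two tests, each for a fixed number of paths:
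\begin{itemize}
\item[$(i)$] an \emph{intrafluid} test of whether all particles in one sample have the same $\bxi$;
\item[$(ii)$] an \emph{interfluid} test of whether two homogeneous samples have the same $\bxi$.
\end{itemize}
The conclusion of \cite{Z} asks for tests that have a single family of limit laws on $0<\alpha<2$ and that withstand trends and noise.

Much is known for a single path. Higher order increments remove the Rosenblatt limit \cite{IL}, and local averaging controls measurement noise \cite{GH}. The minimax rate for the memory parameter is $N^{-\beta/(2\beta+1)}$ \cite{GRS}; see \cite{GRS2} for unknown $\beta$. Wavelet estimators attain this rate, and they are asymptotically normal at slightly larger scales \cite{MRT1,MRT2}. Two memory parameters are compared in \cite{LPS}. For ensembles of paths, there are heterogeneity metrics \cite{Mel}, procedures that distinguish a random Hurst exponent from a constant one \cite{GGTW}, and approximations to the joint law of the pathwise estimators \cite{LPW}. We know of no earlier work giving the minimax detection rates in $(N,\nu)$ for problems $(i)$ and $(ii)$.

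These rates do not follow from a single-path limit theorem. The intrafluid test compares the spread of $\nu$ pathwise statistics with their sampling variance, which must therefore be known to relative accuracy $\nu^{-1/2}$. That variance depends on the unknown spectra. We estimate it from inner products between \emph{different} paths, which leaves a bias that is quadratic in the differences between spectra. For the class of Gaussian paths defined in Section \ref{s:back}, we obtain the following.
\begin{itemize}
\item[\textbf{(a)}] A pooled estimator of $\bxi$ is asymptotically normal on the whole range of $\alpha$, under a weaker lag condition than in \cite{Z}. With a suitable lag, it is rate optimal for every $\nu$ (Theorem \ref{t:est}).
\item[\textbf{(b)}] Both test statistics have approximate $F$ null laws. The error bound holds for all $\nu$, and it is free of $\nu$ when the spectra are equal (Theorem \ref{t:size}). This answers the question in \cite{Z} for polynomial trends and for stationary Gaussian noise with bounded spectral density.
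\item[\textbf{(c)}] Matching upper and lower bounds give both detection rates, with no restriction on $\nu$ (Theorem \ref{t:rate}). This is our main result.
\item[\textbf{(d)}] When the null hypothesis is equality of spectra and $\nu$ lies between $\log\log N$ and a suitable power of $N$, an intrafluid test that needs no choice of lag attains the optimal adaptive rate (Theorem \ref{t:adapt}).
\end{itemize}
These results concern modified statistics, not those of \cite{Z}.

Several ingredients are borrowed. Estimating $\tr\Sigma^2$ by squared inner products is standard in high-dimensional statistics \cite{CZZ}. Comparing it with the spread of the norms of the observations underlies kurtosis estimators and normality tests \cite{HY,BL}. Our lower bounds combine a spectral perturbation of the type used in \cite{GRS} with Ingster's random signs \cite{IS} and Spokoiny's mixture over scales \cite{Sp}.

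Section \ref{s:back} describes the model. Section \ref{s:est} treats estimation, and Section \ref{s:test} treats testing. Appendix \ref{a:known} lists the results we quote, and Appendices \ref{a:lem} and \ref{a:proofs} contain the proofs.

\section{Background}\label{s:back}

Fix $0<\alpha_-<\alpha_+<2$, $K>0$ and an integer $q\ge2$. Put $c_\alpha=\Gamma(\alpha+1)\sin(\pi\alpha/2)/(2\pi)$.

\begin{definition*}
Let $0<\beta\le2$. A path $Y$ belongs to $\cC_\beta$, with parameter $\bxi=(\log\sigma^2,\alpha)\in\bbR\times[\alpha_-,\alpha_+]$, if it is the sum of a polynomial of degree less than $q$ and a process $X$ of the following kind. The unit increments of $X$ are centered, stationary and Gaussian, with autocovariance $\int_{-\pi}^{\pi}e^{iux}|e^{ix}-1|^2f(x)\,dx$, where $f\ge0$ is even and
\begin{equation}\label{e:class}
f(x)=\sigma^2c_\alpha|x|^{-1-\alpha}\{1+b(x)\},\qquad |b(x)|\le K|x|^\beta .
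\end{equation}
\end{definition*}

We observe independent paths $Y_1,\dots,Y_\nu\in\cC_\beta$ at times $1,\dots,N$. Each has its own parameter $\bxi_i$, function $b_i$ and trend. Constants $c,C$ are positive and may vary between occurrences. They may depend on $q$, $K$, $\alpha_\pm$, a lower bound for $\beta$ and a prescribed error probability $\epsilon\in(0,1/2)$. They never depend on $N$, $\nu$, the lag or the paths.

\begin{example}\label{ex:model}
The processes of \cite{DZ,Z} have the continuous time spectrum $\sigma^2c_\alpha|x|^{-1-\alpha}|s(x)|^2$, where $s$ is bounded and $|s(x)|^2=1+O(|x|^{\delta_0})$. Fractional Brownian motion and the integrated fractional Ornstein--Uhlenbeck process are instances. Sampling at integer times adds a bounded aliasing term to the spectrum on $[-\pi,\pi]$. Independent, centered, stationary Gaussian noise with bounded spectral density adds another bounded term. Hence \eqref{e:class} holds for some $K$ with
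\[
\beta=\min\{\delta_0,1+\alpha,2\}.
\]
Conversely, every $f$ in \eqref{e:class} arises from such a process with $\delta_0=\beta$, by taking $|s|^2=(1+b)1_{[-\pi,\pi]}$. Our lower bounds therefore use only processes admitted in \cite{Z}.
\end{example}

The rates below are expressed through an effective number of paths $w\ge1$:
\begin{equation}\label{e:rate}
\tau_*(N,w)=\min\{(Nw)^{1/(2\beta+1)},N\},\qquad r_\beta(N,w)=\tau_*(N,w)^{-\beta}.
\end{equation}
Extrapolating from large lags to lag one costs a logarithmic factor in $\log\sigma^2$, as in \cite{DZ}. We therefore use the distance
\[
d_N(\bxi,\bxi')=\min\Big\{1,\ |\alpha-\alpha'|+\frac{|\log\sigma^2-\log\sigma'^2|}{\log N}\Big\}.
\]

\section{TAMSD-based estimation on the whole range}\label{s:est}

Let $\Delta_\tau Y(t)=Y(t+\tau)-Y(t)$. All lags used in statistics are integers in $[1,N/(2q+2)]$, and we write $n=N/\tau$. Define
\[
\widetilde Y_{i,\tau}(t)=\frac1\tau\sum_{u=0}^{\tau-1}\Delta_\tau^qY_i(t+u),\qquad 1\le t\le N_\tau:=N-(q+1)\tau+1 .
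\]
This filter annihilates the trends, and $N_\tau\ge N/2$. The cross products, the modified TAMSD and its average over paths are
\[
G_{ij}(\tau)=\frac1{N_\tau}\sum_{t=1}^{N_\tau}\widetilde Y_{i,\tau}(t)\widetilde Y_{j,\tau}(t),\qquad M_i(\tau)=G_{ii}(\tau),\qquad \bar M(\tau)=\frac1\nu\sum_{i=1}^\nu M_i(\tau).
\]
Set
\[
\psi_\alpha(y)=\frac{|e^{iy}-1|^{2q+2}}{|y|^{3+\alpha}},\qquad p_\alpha=\frac{\psi_\alpha}{\int_\bbR\psi_\alpha},\qquad \kappa(\alpha)=c_\alpha\int_\bbR\psi_\alpha .
\]
By Lemma \ref{l:spec}, the mean of $M_i(\tau)$ is close to $m(\bxi_i,\tau)$, where $m(\bxi,\tau)=\sigma^2\kappa(\alpha)\tau^\alpha$. Accordingly, let $A$ be the point of $[\alpha_-,\alpha_+]$ nearest to $\log_2\{\bar M(2\tau)/\bar M(\tau)\}$, and put
\[
L=\log\bar M(\tau)-A\log\tau-\log\kappa(A),\qquad \bE=(L,A)^T .
\]
Let $J(\alpha)$ be the $2\times2$ matrix whose $k$th row is $(1,\ \log(k\tau)+\kappa'(\alpha)/\kappa(\alpha))$, and let
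\[
\Omega(\alpha)=\Big(4\pi kl\int_\bbR p_\alpha(ky)p_\alpha(ly)\,dy\Big)_{k,l=1,2}.
\]
This Gram matrix is positive definite, since $p_\alpha(2\pi)=0<p_\alpha(\pi)$.

\begin{theorem}\label{t:est}
Suppose that $\nu\ge1$ paths in $\cC_\beta$ have a common parameter $\bxi$.
\begin{itemize}
\item[$(i)$] Let $\bxi$ be fixed, with $\alpha_-<\alpha<\alpha_+$. If $\tau/N+\nu N\tau^{-1-2\beta}\to0$, then
\[
\sqrt{\nu N/\tau}\ \Omega(A)^{-1/2}J(A)(\bE-\bxi)\stackrel d\to\mathcal N(0,I).
\]
\item[$(ii)$] There are $c_0,C,N_0$ such that, for $N\ge N_0$, any $\nu$ and $\tau=\lceil c_0\tau_*(N,\nu)\rceil$, we have $\bbP\{d_N(\bE,\bxi)>Cr_\beta(N,\nu)\}\le\epsilon$.
\item[$(iii)$] For $N\ge N_0$, any $\nu$ and any estimator $\widehat\alpha$, there are paths in $\cC_\beta$ with a common spectrum for which $\bbP\{|\widehat\alpha-\alpha|\ge cr_\beta(N,\nu)\}\ge1/4$.
\end{itemize}
\end{theorem}

\begin{remark}
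The lag condition in \cite{Z} includes $N\tau^{-1-\min\{\alpha,\delta_0\}/4}\to0$. For fixed $\nu$, it implies the condition in $(i)$. If $\alpha=1$ and $\delta_0=2$, it requires $\tau\gg N^{4/5}$, which gives a standard error much larger than $N^{-1/10}$. Part $(i)$ only requires $N^{1/5}\ll\tau\ll N$, and part $(ii)$ gives the error $N^{-2/5}$ for $\alpha$. For $\nu=1$, the theorem is a variant of results in \cite{GRS,MRT1,MRT2}. Its new content is the dependence on $\nu$.
\end{remark}

\section{Testing heterogeneity}\label{s:test}

From now on $\nu\ge2$. As in \cite{Z}, the null hypothesis is
\[
H_0:\ \bxi_1=\dots=\bxi_\nu .
\]
It lets the functions $b_i$ differ. We write $H_0^=$ for the narrower hypothesis that all paths have the same spectrum $f$. The size of a test is its largest rejection probability under the null hypothesis in question. Both tests estimate the sampling variance of $M_i(\tau)$ by
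\[
V(\tau)=\frac4{\nu(\nu-1)}\sum_{i<j}G_{ij}(\tau)^2 .
\]
Table \ref{tab} specifies $k$, $w$ and the amount of heterogeneity $\cH$ for each problem. Let $\mathsf F$ have Fisher's distribution with $k$ and $\binom\nu2$ degrees of freedom, and let $x_\epsilon$ be its upper $\epsilon/2$ quantile. The tests involve a tolerance $t\ge0$; the choice $t=0$ gives ordinary $F$ tests.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}\toprule
problem & $k$ & $w$ & $\cH$\\\midrule
intrafluid & $\nu-1$ & $\sqrt\nu$ & $\{\nu^{-2}\sum_{i,j}d_N(\bxi_i,\bxi_j)^2\}^{1/2}$\\
interfluid & $1$ & $\min\{\nu_\I,\nu_\II\}$ & $d_N(\bxi_\I,\bxi_\II)$\\\bottomrule
\end{tabular}
\caption{Degrees of freedom, effective number of paths and heterogeneity.}\label{tab}
\end{table}

\noindent\textbf{Intrafluid heterogeneity.} Let $S^2=(\nu-1)^{-1}\sum_i(M_i-\bar M)^2$ and $F=S^2/V$. We reject if
\begin{equation}\label{e:intra}
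S^2>x_\epsilon V+t^2\bar M^2\quad\text{at lag $\tau$ or at lag $2\tau$.}
\end{equation}

\noindent\textbf{Interfluid heterogeneity.} Here $\nu=\nu_\I+\nu_\II$, where $\nu_\I\ge1$ paths have parameter $\bxi_\I$ and $\nu_\II\ge1$ paths have parameter $\bxi_\II$. Let $\bar M_\I,\bar M_\II$ be the two sample averages of the $M_i$, and let $F=(\bar M_\I-\bar M_\II)^2/\{(\nu_\I^{-1}+\nu_\II^{-1})V\}$. We reject if
\begin{equation}\label{e:inter}
(\bar M_\I-\bar M_\II)^2>x_\epsilon(\nu_\I^{-1}+\nu_\II^{-1})V+t^2\bar M^2\quad\text{at lag $\tau$ or at lag $2\tau$.}
\end{equation}

\begin{theorem}\label{t:size}
In both problems, for paths in $\cC_\beta$ satisfying $H_0$ and for any sample sizes,
\begin{equation}\label{e:BE}
\sup_x\big|\bbP\{F(\tau)\le x\}-\bbP\{\mathsf F\le x\}\big|\le C\Big(\frac\tau N+\frac{wN}{\tau^{1+2\beta}}\Big)^{1/10}.
\end{equation}
Under $H_0^=$, the right-hand side can be replaced by $C(\tau/N)^{1/10}$.
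\end{theorem}

Thus the $F$ tests have asymptotic size at most $\epsilon$ whenever the relevant bound tends to zero. The next theorem is our main result.

\begin{theorem}\label{t:rate}
There are $c_0,C_0,c,C,N_0$ such that the following holds in both problems, for paths in $\cC_\beta$, all $N\ge N_0$ and all sample sizes.
\begin{itemize}
\item[$(i)$] The test with $\tau=\lceil c_0\tau_*(N,w)\rceil$ and $t=C_0r_\beta(N,w)$ has size at most $\epsilon$ under $H_0$. Its power is at least $1-\epsilon$ whenever $\cH\ge Cr_\beta(N,w)$.
\item[$(ii)$] Every test of size at most $\epsilon$ under $H_0^=$ has power at most $2\epsilon$ against some alternative with $\cH\ge cr_\beta(N,w)$. This remains true if $\cH$ is computed from the exponents alone.
\end{itemize}
\end{theorem}

The tolerance in $(i)$ depends on the constants of the class. If $w=o(N^{2\beta})$, it can be dropped at an arbitrarily small cost. Take $t=0$ and $\tau=\lceil a_N\tau_*(N,w)\rceil=o(N)$, with $a_N\to\infty$. Then the bound \eqref{e:BE} tends to zero, and Lemma \ref{l:power} gives power $1-\epsilon$ for $\cH\ge C\sqrt{a_N}\,r_\beta(N,w)$.

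\medskip
\noindent\textbf{Number of paths versus path length.} Theorem \ref{t:rate} settles, at the level of minimax rates, the design question discussed in \cite[Section 4]{Z}. When two samples of equal size are compared, only the total number $N\nu$ of observations matters, as long as $\nu\lesssim N^{2\beta}$. Within one fluid, doubling $N$ is worth as much as quadrupling $\nu$, as long as $\nu\lesssim N^{4\beta}$. Beyond these thresholds, additional paths do not improve the rate. The reason is an exact failure of identifiability.

\begin{proposition}\label{p:floor}
There is $c>0$ such that, for every $N\ge2$, the class $\cC_\beta$ contains two paths whose exponents differ by $cN^{-\beta}$ and for which $(Y(1),\dots,Y(N))$ has the same law.
\end{proposition}

\noindent\textbf{Unknown $\beta$.} Let $\mathcal T$ be the set of powers of two in $[1,N/\log N]$. The \emph{multi-lag test} rejects if, for some $\tau\in\mathcal T$, the intrafluid statistic $F(\tau)$ exceeds the upper $\epsilon/|\mathcal T|$ quantile of $\mathsf F$. It uses none of $\beta,K,\alpha_\pm$. Since small lags are sensitive to differences between the $b_i$, the null hypothesis is now $H_0^=$.

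\begin{theorem}\label{t:adapt}
Fix $0<\beta_-<\beta_+\le2$ and $0<\omega<4\beta_-$. Suppose that $\log\log N\le\nu\le N^\omega$, and put
\[
\widetilde r_\beta=\Big(N\sqrt{\nu/\log\log N}\Big)^{-\beta/(2\beta+1)} .
\]
There are $c,C$ such that the following holds in the intrafluid problem for all large $N$.
\begin{itemize}
\item[$(i)$] For every $\beta\in[\beta_-,\beta_+]$ and paths in $\cC_\beta$, the multi-lag test has size at most $\epsilon+C(\log N)^{-1/10}$ under $H_0^=$. Its power is at least $1-\epsilon$ whenever $\cH\ge C\widetilde r_\beta$.
\item[$(ii)$] For every test of size at most $\epsilon$ under $H_0^=$, there are $\beta\in[\beta_-,\beta_+]$ and paths in $\cC_\beta$ with $\cH\ge c\widetilde r_\beta$ against which the power is at most $2\epsilon$.
\end{itemize}
\end{theorem}

\section{Conclusion}

For independent Gaussian paths in $\cC_\beta$, one family of null laws serves all diffusion exponents and both kinds of heterogeneity. The same statistics attain the minimax detection rates for every number of paths.

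The exponent $1/10$ in \eqref{e:BE} comes from a smoothing argument, and we do not claim that it is sharp. We have not determined exact constants in the rates or studied finite sample accuracy numerically. Gaussianity is used in an essential way in the identity \eqref{e:EU}, so non-Gaussian models would need a separate analysis.

\appendix

\section{Known results on Gaussian polynomials}\label{a:known}

We write $\|B\|_p$ for the Schatten norms of a matrix, so that $p=1,2,\infty$ give the trace, Frobenius and operator norms. Let $Z$ be a standard Gaussian vector and let $B,B'$ be symmetric. Then $\Cov(Z^TBZ,Z^TB'Z)=2\tr(BB')$. For $h\in C^1$ with polynomially bounded gradient, integration by parts gives
\begin{equation}\label{e:ibp}
\bbE[(Z^TBZ-\tr B)h(Z)]=\bbE[(BZ)^T\nabla h(Z)].
\end{equation}

\begin{theorem}\label{t:poly}
Let $Q$ be a nonzero polynomial of degree at most two in $Z$. For an absolute constant $C$:
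\begin{itemize}
\item[$(i)$] $\|Q\|_{L^4}\le C\|Q\|_{L^2}$ \textup{\cite[Theorem 5.10]{J}};
\item[$(ii)$] $\bbP\{|Q|\le\delta\|Q\|_{L^2}\}\le C\delta^{1/2}$ for all $\delta>0$ \textup{\cite[Theorem 8]{CW}}.
\end{itemize}
\end{theorem}

\begin{theorem}[{\cite[Lemma 1]{LM}}]\label{t:LM}
For $x>0$, each of the events $\{\chi_k^2\ge k+2\sqrt{kx}+2x\}$ and $\{\chi^2_k\le k-2\sqrt{kx}\}$ has probability at most $e^{-x}$.
\end{theorem}

\section{Some lemmas}\label{a:lem}

At a given lag, let $W_i=N_\tau^{-1/2}(\widetilde Y_{i,\tau}(t))_{t\le N_\tau}$, so that $G_{ij}=W_i^TW_j$. Let $\Sigma_i$ be the covariance matrix of $W_i$, and put
\[
\mu_i=\bbE M_i=\tr\Sigma_i,\qquad \bar\mu=\frac1\nu\sum_i\mu_i,\qquad D(\tau)^2=\frac1\nu\sum_i\Big(\frac{\mu_i}{\bar\mu}-1\Big)^2 .
\]
The first lemma collects the consequences of \eqref{e:class}.

\begin{lemma}\label{l:spec}
Let $m_i=m(\bxi_i,\tau)$. Then:
\begin{itemize}
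\item[$(i)$] $|\log(\mu_i/m_i)|\le C\tau^{-\beta}$;
\item[$(ii)$] $\|\Sigma_i\|_\infty\le C\mu_i/n$ and $c\mu_i^2/n\le\|\Sigma_i\|_2^2\le C\mu_i^2/n$;
\item[$(iii)$] if $\bxi_i=\bxi_j$, then $\|\Sigma_i-\Sigma_j\|_2^2\le C\tau^{-2\beta}m_i^2/n$.
\end{itemize}
\end{lemma}

\begin{proof}
The filter has transfer function
\[
H_\tau(x)=\frac{(e^{i\tau x}-1)^{q+1}}{\tau(e^{ix}-1)} .
\]
Thus $\widetilde Y_{i,\tau}$ has autocovariance $\gamma_i(u)=\int_{-\pi}^\pi e^{iux}\varphi_i(x)\,dx$, where
\[
\varphi_i(x)=m_i\tau p_{\alpha_i}(\tau x)\{1+\widetilde b_i(x)\},\qquad 1+\widetilde b_i(x)=\frac{x^2\{1+b_i(x)\}}{|e^{ix}-1|^2}.
\]
Since $\beta\le2$ and $q\ge2$, we have
\begin{equation}\label{e:pbound}
|\widetilde b_i(x)|\le C|x|^\beta,\qquad (1+y^2)p_{\alpha}(y)\le C(1+|y|)^{-1-\alpha_-}.
\end{equation}
The substitution $y=\tau x$ gives $|\mu_i/m_i-1|\le C\tau^{-\beta}$. Moreover, $1+\widetilde b_i\ge1/2$ on a fixed interval $[-x_0,x_0]$, so $\mu_i\ge\frac12m_i\int_{-x_0}^{x_0}p_{\alpha_i}\ge cm_i$. This proves $(i)$.

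Next, $\|\Sigma_i\|_\infty\le2\pi\sup\varphi_i/N_\tau\le C\mu_i/n$ and $\|\Sigma_i\|_2^2\le\mu_i\|\Sigma_i\|_\infty$. By \eqref{e:pbound}, $\gamma_i(0)-\gamma_i(u)\le C\mu_i(u/\tau)^2$. Hence at least $cN\tau$ entries of $\Sigma_i$ exceed $\mu_i/(2N_\tau)$, which completes $(ii)$.

Finally, Parseval's identity gives $\|\Sigma_i-\Sigma_j\|_2^2\le2\pi N_\tau^{-1}\int(\varphi_i-\varphi_j)^2$. Together with \eqref{e:pbound}, this proves $(iii)$.
\end{proof}

Since $\varphi_i$ is positive on a set of positive measure, $\Sigma_i$ is nonsingular. In particular, $M_i$ and $V$ are almost surely positive. The next lemma shows that two lags suffice to see any heterogeneity.

\begin{lemma}\label{l:two}
For parameters $\bxi,\bxi'$ in the class,
\[
d_N(\bxi,\bxi')\le C\max_{l=1,2}\min\Big\{1,\Big|\log\frac{m(\bxi,l\tau)}{m(\bxi',l\tau)}\Big|\Big\}.
\]
Consequently, in the intrafluid problem, $\cH\le C\{D(\tau)+D(2\tau)+\tau^{-\beta}\}$.
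\end{lemma}

\begin{proof}
The two logarithms differ by $(\alpha-\alpha')\log2$, and the first equals $\log\sigma^2-\log\sigma'^2+O(|\alpha-\alpha'|\log N)$. This gives the first claim. Since $\min\{1,|\log x|\}\le2|x-1|$, Lemma \ref{l:spec}$(i)$ yields, at each lag,
\[
\min\{1,|\log(m_i/m_j)|\}\le2|\mu_i/\bar\mu-1|+2|\mu_j/\bar\mu-1|+C\tau^{-\beta}.
\]
Now square and average over $i,j$.
\end{proof}

The following lemma does not assume homogeneity.

\begin{lemma}\label{l:U}
The statistic $U=S^2-V$ satisfies
\begin{equation}\label{e:EU}
\bbE U=\frac{\nu}{\nu-1}\bar\mu^2D^2+\frac2{\nu(\nu-1)}\sum_{i<j}\|\Sigma_i-\Sigma_j\|_2^2 .
\end{equation}
There are $n_0,C$ such that, if $n\ge n_0$, then with probability at least $1-\epsilon/4$,
\begin{equation}\label{e:good}
\frac{\bar\mu}2\le\bar M\le2\bar\mu,\qquad V\le\frac{C\bar\mu^2}n,\qquad |U-\bbE U|\le\bar\mu^2\Big(\frac{D^2}2+\frac C{n\sqrt\nu}\Big).
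\end{equation}
\end{lemma}

\begin{proof}
We have $\nu(\nu-1)U=\sum_{i<j}\{(M_i-M_j)^2-4G_{ij}^2\}$. Also, $\Var M_i=2\|\Sigma_i\|_2^2$ and $\bbE G_{ij}^2=\tr(\Sigma_i\Sigma_j)$. The $(i,j)$ term therefore has mean $(\mu_i-\mu_j)^2+2\|\Sigma_i-\Sigma_j\|_2^2$, which gives \eqref{e:EU}.

By scaling, assume that $\bar\mu=1$. Lemma \ref{l:spec}$(ii)$ gives $\Var\bar M\le C/n$ and $\bbE V\le C/n$. The first two bounds in \eqref{e:good} follow from the Chebyshev and Markov inequalities.

For the third, let $a_i=\mu_i-1$ and $\varepsilon_i=M_i-\mu_i$. Then
\[
(\nu-1)S^2=\sum_ia_i^2+2\sum_ia_i\varepsilon_i+\Big(1-\frac1\nu\Big)\sum_i\varepsilon_i^2-\frac1\nu\sum_{i\ne j}\varepsilon_i\varepsilon_j .
\]
The $\varepsilon_i$ are independent and centered, and $\bbE\varepsilon_i^4\le C\mu_i^4/n^2$ by Theorem \ref{t:poly}$(i)$. Since $\sum a_i^2=\nu D^2$ and $\sum a_i^4\le\nu^2D^4$,
\[
\Var S^2\le\frac C{\nu^2}\Big(\frac1n\sum_ia_i^2\mu_i^2+\frac1{n^2}\sum_i\mu_i^4\Big)\le C\Big(\frac1{n^2\nu}+\frac{D^2}{n\nu}+\frac{D^4}n\Big).
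\]
Similarly, $\bbE G_{ij}^4\le C\mu_i^2\mu_j^2/n^2$ for $i\neq j$. For distinct $i,j,l$, conditioning on $W_i$ gives
\[
\Cov(G_{ij}^2,G_{il}^2)=2\tr(\Sigma_i\Sigma_j\Sigma_i\Sigma_l)\le C\mu_i^2\mu_j\mu_l/n^3 .
\]
Terms with disjoint indices are independent. As $\sum\mu_i=\nu$ and $\sum\mu_i^2=\nu(1+D^2)$, we get $\Var V\le C(1+D^4)/(n^2\nu)$. So, with probability at least $1-\epsilon/12$,
\[
|U-\bbE U|\le C\Big(\frac1{n\sqrt\nu}+\frac D{\sqrt{n\nu}}+\frac{D^2}{\sqrt n}\Big).
\]
Finally, $CD/\sqrt{n\nu}\le D^2/4+C^2/(n\nu)$, and $C/\sqrt n\le1/4$ if $n_0$ is large.
\end{proof}

\begin{lemma}\label{l:power}
Let $\cE=\tau^{-\beta}+(nw)^{-1/2}$. There are $n_0,C$ such that, for $n\ge n_0$, the tests \eqref{e:intra} and \eqref{e:inter} have size at most $\epsilon$ under $H_0$ if $t\ge C\cE$. For any $t\ge0$, they have power at least $1-\epsilon$ if $\cH\ge C(t+\cE)$.
\end{lemma}

\begin{proof}
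Work on the event that \eqref{e:good} holds at both lags.

In the intrafluid problem, the variables $\sqrt\nu(\mathsf F-1)$, $\nu\ge2$, form a tight family. So $|x_\epsilon-1|\le C/\sqrt\nu$, and $S^2-x_\epsilon V$ differs from $U$ by at most $C\bar\mu^2\cE^2$. Under $H_0$, Lemma \ref{l:spec} and \eqref{e:EU} give $D^2+\bbE U/\bar\mu^2\le C\tau^{-2\beta}$. Hence $S^2-x_\epsilon V\le C\cE^2\bar M^2$, which proves the size claim. In general, \eqref{e:EU} and \eqref{e:good} give
\[
S^2-x_\epsilon V-t^2\bar M^2\ge\bar\mu^2(D^2/2-C\cE^2-4t^2).
\]
By Lemma \ref{l:two}, this is positive at one of the two lags once $\cH$ exceeds a large multiple of $t+\cE$.

In the interfluid problem, let $m_\I,m_\II$ be the values of $m$ for the two samples at a given lag, and let $m_+$ be the larger one. By Lemma \ref{l:spec} and Chebyshev's inequality, outside a further event of probability $\epsilon/2$,
\[
|\bar M_\I-m_\I|+|\bar M_\II-m_\II|\le C\cE m_+\quad\text{at both lags.}
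\]
Under $H_0$, the left-hand side of \eqref{e:inter} is then at most $C\cE^2\bar M^2$. In general, $x_\epsilon\le C$ and $\bar\mu\le Cm_+$, so the right-hand side is at most $C(t+\cE)^2m_+^2$. Lemma \ref{l:two} gives $|m_\I-m_\II|\ge c\cH m_+$ at one of the lags. Both claims follow.
\end{proof}

We now prepare the lower bounds. They use paths with no trend and with $X(0)=0$, so that observing a path amounts to observing $N$ increments. Put
\[
\alpha_0=\tfrac12(\alpha_-+\alpha_+),\qquad s_0=\max\{\alpha_0-1,0\},\qquad f_0(x)=|x|^{-1-\alpha_0},
\]
and $h_0(x)=|e^{ix}-1|^2f_0(x)\asymp|x|^{1-\alpha_0}$. For real $\tau\in[1,N]$ and $|\rho|\le(1-s_0)/8$, define
\begin{equation}\label{e:pert}
f_{\tau,\rho}(x)=f_0(x)\min\{1,\tau|x|\}^{-\rho}=\tau^{-\rho}|x|^{-1-\alpha_0-\rho}\max\{1,\tau|x|\}^{\rho}.
\end{equation}
For $z\ge1$ and $|\rho|\le\beta$, convexity in the exponent gives $|z^\rho-1|\le|\rho|z^\beta/\beta$. Therefore, for a small $c$,
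\begin{equation}\label{e:member}
|\rho|\le c\tau^{-\beta}\quad\Longrightarrow\quad f_{\tau,\rho}\text{ satisfies \eqref{e:class} with exponent $\alpha_0+\rho$ and constant $K/2$.}
\end{equation}

We also use the de la Vall\'ee Poussin kernel
\[
Q_N(x)=\frac{\sin^2(Nx)-\sin^2(Nx/2)}{2\pi N\sin^2(x/2)} .
\]
Convolution with $Q_N$ on the circle preserves the Fourier coefficients of order $|j|\le N$ and removes those of order $|j|\ge2N$. Moreover,
\begin{equation}\label{e:VP}
|Q_N(x)|\le CN(1+N|x|)^{-2},\qquad |x|\le\pi+1 .
\end{equation}
Let $\cL_{\tau,\rho}$ be the likelihood ratio of one path under $f_{\tau,\rho}$ with respect to $f_0$. Put $\bar\cL_{\tau,\rho}=(\cL_{\tau,\rho}+\cL_{\tau,-\rho})/2$, and let $\bbE_0$ denote expectation under $f_0$.

\begin{lemma}\label{l:LR}
Let $(\tau,\rho)$ and $(\tau',\rho')$ be as in \eqref{e:pert}, with $n=N/\tau\ge n'=N/\tau'$. If $n\rho^2$ and $n'\rho'^2$ are below a small constant, then
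\[
\bbE_0\cL_{\tau,\rho}^2\le1+Cn\rho^2,\qquad \bbE_0[\bar\cL_{\tau,\rho}\bar\cL_{\tau',\rho'}]\le1+C(n\rho^2)(n'\rho'^2)\sqrt{n'/n}.
\]
\end{lemma}

\begin{proof}
Let $T(h)=(\int_{-\pi}^\pi e^{i(j-l)x}h(x)\,dx)_{j,l\le N}$. For an even real function $v$ supported in $[-1/\tau,1/\tau]$, with $vh_0$ integrable, put
\[
B(v)=T(h_0)^{-1/2}T(vh_0)T(h_0)^{-1/2}.
\]
Its eigenvalues are $\int v|e_j|^2h_0$, where $e_1,\dots,e_N$ is a suitable orthonormal basis of $\mathrm{span}\{e^{ix},\dots,e^{iNx}\}$ in $L^2(h_0)$.

We need a bound on $\sum_j|e_j|^2$. Bounds of this kind are classical (see \cite{MT}); here is a direct proof. Since $e_j=e_j*Q_N$, Bessel's inequality and \eqref{e:VP} give, for $|x|\le1$,
\begin{align*}
\sum_j|e_j(x)|^2&\le\int_{-\pi}^\pi\frac{Q_N(x-y)^2}{h_0(y)}\,dy\le CN^{2-\alpha_0}\int_\bbR\frac{|z|^{\alpha_0-1}\,dz}{(1+|Nx-z|)^4}\\
&\le CN^{2-\alpha_0}(1+N|x|)^{\alpha_0-1}.
\end{align*}
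As $\tau\le N$, it follows that $h_0(x)\sum_j|e_j(x)|^2\le CN(\tau|x|)^{-s_0}$ for $|x|\le1/\tau$. By Jensen's inequality,
\[
\|B(v)\|_p^p\le Cn\int_0^1|v(y/\tau)|^py^{-s_0}\,dy,\qquad p\ge1 .
\]
Apply this to $v_\rho=f_{\tau,\rho}/f_0-1$, and write $B_\rho=B(v_\rho)$. For $0<y<1$,
\[
|v_\rho(y/\tau)|\le|\rho\log y|\,y^{-|\rho|},\qquad |(v_\rho+v_{-\rho})(y/\tau)|\le|\rho\log y|^2y^{-|\rho|}.
\]
Since $4|\rho|+s_0\le(1+s_0)/2<1$, we obtain
\begin{equation}\label{e:schatten}
\|B_\rho\|_p\le C|\rho|n^{1/p}\quad(1\le p\le4),\qquad \|B_\rho+B_{-\rho}\|_2\le C\rho^2\sqrt n .
\end{equation}

After whitening by $T(h_0)^{-1/2}$, the increments have law $\mathcal N(0,I+B_\rho)$. Suppose that $\|B\|_2,\|B'\|_2\le1/2$. A Gaussian integral shows that, under $\mathcal N(0,I)$, the product of the likelihood ratios of $\mathcal N(0,I+B)$ and $\mathcal N(0,I+B')$ has mean
\[
\det(I-BB')^{-1/2}=\exp\Big\{\sum_{j\ge1}\frac{\tr[(BB')^j]}{2j}\Big\}\le1+\tfrac12\tr(BB')+C\|BB'\|_1^2 .
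\]
Taking $B=B'=B_\rho$ proves the first claim.

For the second, average over the four choices of signs. By \eqref{e:schatten}, the averaged trace is at most $C\rho^2\rho'^2\sqrt{nn'}$. H\"older's inequality gives
\[
\|BB'\|_1^2\le\|B\|_4^2\|B'\|_{4/3}^2\le C\rho^2\rho'^2n^{1/2}n'^{3/2}.
\]
The latter bound dominates the former because $n'\ge1$.
\end{proof}

\section{Proofs of the main results}\label{a:proofs}

We begin with the null distributions. The proof uses Gaussian interpolation, as in \cite[Chapter 6]{NP}. The bound is uniform in $\nu$ because two entries $G_{ij}$ interact only when they share an index.

\begin{proof}[Proof of Theorem \ref{t:size}]
Put $\eta=\tau^{-\beta}$ under $H_0$ and $\eta=0$ under $H_0^=$. Let $\lambda=wn\eta^2$ and $\vartheta=(n^{-1}+\lambda)^{1/2}$. We may assume that $\vartheta\le1$. Since $\sqrt k\le w$, both $\eta$ and $\sqrt k\,\eta^2$ are at most $\vartheta$.

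\emph{Step 1: normalization.} Let $m$ be the common value of the $m_i$, and let $v=\nu^{-1}\sum_i2\|\Sigma_i\|_2^2\asymp m^2/n$. Define a vector $R$, indexed by the pairs $a=(i,j)$ with $i\le j$, by
\[
R_{ii}=(M_i-\mu_i)/\sqrt v,\qquad R_{ij}=\sqrt{2/v}\,G_{ij}\quad(i<j).
\]
Its entries are centered and uncorrelated, with variances $s_{ij}=2\tr(\Sigma_i\Sigma_j)/v$. Note that $s_{ii}+s_{jj}-2s_{ij}=2\|\Sigma_i-\Sigma_j\|_2^2/v$. Writing $\ave$ for an arithmetic mean, we deduce from Lemma \ref{l:spec} that
\begin{equation}\label{e:s}
|s_{ij}-1|\le C\eta,\qquad \ave_is_{ii}=1,\qquad \Big|\ave_{i<j}s_{ij}-1\Big|\le C\eta^2 .
\end{equation}

Write $W_i=\Sigma_i^{1/2}Z_i$, where $Z=(Z_1,\dots,Z_\nu)$ is standard Gaussian. Then $R_a=Z^TB_aZ-\tr B_a$, where $B_a$ is symmetric and involves only the blocks indexed by $a$. By Lemma \ref{l:spec}, $\|B_a\|_2\le C$ and $\|B_a\|_\infty\le Cn^{-1/2}$. Put $\Gamma_{ab}=2Z^TB_aB_bZ$. This vanishes unless $a$ and $b$ share an index. Moreover,
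\begin{equation}\label{e:Gamma}
\bbE\Gamma_{ab}=s_a\delta_{ab},\qquad \Var\Gamma_{ab}\le8\|B_aB_b\|_2^2\le C/n .
\end{equation}
In particular, $\|\Gamma_{ab}-\delta_{ab}\|_{L^2}\le C\vartheta$.

In both problems, $F=|\Pi(M_1,\dots,M_\nu)^T|^2/(kV)$, where $\Pi$ is an orthogonal projection of rank $k$ that annihilates constant vectors. Fix $x\ge0$, put $\theta=x/(1+x)$ and $z_\circ=(z_{ii})_{i\le\nu}$, and let
\[
\Phi(z)=\frac{1-\theta}{\sqrt k}\,|\Pi z_\circ|^2-\theta\sqrt k\,\ave_{i<j}z_{ij}^2 .
\]
Then $\{F\le x\}=\{\Phi(R+u)\le0\}$ almost surely, where $u_{ii}=(\mu_i-\bar\mu)/\sqrt v$ and $u_{ij}=0$ for $i<j$. If $Z'$ is an independent standard Gaussian vector indexed like $R$, then $\bbP\{\Phi(Z')\le0\}=\bbP\{\mathsf F\le x\}$.

Since $u_{ii}^2\le Cn\eta^2$, we have $|\Pi u_\circ|^2\le C\sqrt k\,\lambda$ in both problems. Hence
\begin{equation}\label{e:shift}
\bbE|\Phi(R+u)-\Phi(R)|\le k^{-1/2}\big(|\Pi u_\circ|^2+C|\Pi u_\circ|\big)\le C\vartheta .
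\end{equation}

\emph{Step 2: interpolation.} Let $g\in C^2$ have bounded first and second derivatives, and put $R^y=\sqrt y\,R+\sqrt{1-y}\,Z'$ for $0<y<1$. By \eqref{e:ibp} and integration by parts in $Z'$,
\begin{equation}\label{e:path}
\frac d{dy}\bbE g(\Phi(R^y))=\frac12\sum_{a,b}\bbE\Big[(\Gamma_{ab}-\delta_{ab})\big\{g''(\Phi)\,\partial_a\Phi\,\partial_b\Phi+g'(\Phi)\,\partial_a\partial_b\Phi\big\}(R^y)\Big].
\end{equation}
Theorem \ref{t:poly}$(i)$ gives
\[
\|\partial_{(i,i)}\Phi(R^y)\|_{L^4}\le C\sqrt{\Pi_{ii}/k},\qquad \|\partial_{(i,j)}\Phi(R^y)\|_{L^4}\le C\sqrt k/\nu^2\quad(i<j).
\]
Only pairs $a,b$ sharing an index contribute to \eqref{e:path}, and $\sum_i\Pi_{ii}=k\le\nu$. By H\"older's inequality, the terms containing $g''$ contribute at most
\[
C\vartheta\sup|g''|\Big(\sum_i\frac{\Pi_{ii}}k+\nu\,\frac{\sqrt k}{\nu^2}\sum_i\sqrt{\frac{\Pi_{ii}}k}+\nu^3\frac k{\nu^4}\Big)\le C\vartheta\sup|g''| .
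\]
The Hessian of $\Phi$ is constant. So the terms containing $g'$ contribute at most $\sup|g'|\,\bbE|\Xi|$, where
\[
\Xi=\frac{1-\theta}{\sqrt k}\sum_i\Pi_{ii}(\Gamma_{(i,i)(i,i)}-1)-\theta\sqrt k\,\ave_{i<j}(\Gamma_{(i,j)(i,j)}-1).
\]
Summands with disjoint indices are independent, so \eqref{e:Gamma} gives $\Var\Xi\le C/n$. We bound the mean using \eqref{e:s}. The first term has mean zero in the intrafluid problem, where $\Pi_{ii}$ is constant. It has mean $O(\eta)$ in the interfluid problem, where $k=1$. The second term has mean $O(\sqrt k\,\eta^2)$. Thus $\bbE|\Xi|\le C\vartheta$. Integrating \eqref{e:path} and using \eqref{e:shift}, we obtain
\begin{equation}\label{e:smooth}
|\bbE g(\Phi(R+u))-\bbE g(\Phi(Z'))|\le C\vartheta(\sup|g'|+\sup|g''|).
\end{equation}

\emph{Step 3: smoothing.} We have $\bbE\Phi(Z')^2\ge2(1-\theta)^2+k(1-2\theta)^2\ge1/3$. By Theorem \ref{t:poly}$(ii)$, $\bbP\{|\Phi(Z')|\le\delta\}\le C\delta^{1/2}$. For $\delta\le1$, bound $1_{(-\infty,0]}$ above and below by smooth functions that agree with it outside $[-\delta,\delta]$ and whose first two derivatives are $O(\delta^{-2})$. Then \eqref{e:smooth} gives
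\[
|\bbP\{F\le x\}-\bbP\{\mathsf F\le x\}|\le C(\delta^{1/2}+\vartheta\delta^{-2}).
\]
The choice $\delta=\vartheta^{2/5}$ proves the theorem.
\end{proof}

For Proposition \ref{p:floor}, we cancel the low frequency perturbation \eqref{e:pert} by a second perturbation that is negligible at the origin.

\begin{proof}[Proof of Proposition \ref{p:floor}]
Let $\rho=cN^{-\beta}$ and $u(x)=|e^{ix}-1|^2\{f_{N,\rho}(x)-f_0(x)\}$. This function is supported in $[-1/N,1/N]$, and $\int|u|\le C\rho N^{\alpha_0-2}$. Define the even function
\[
\widetilde u(x)=\tfrac83\sin^4(2Nx)\,(u*Q_N)(x).
\]
We have $\frac83\sin^4(2Nx)=1-\frac43\cos4Nx+\frac13\cos8Nx$, and $u*Q_N$ has degree less than $2N$. Hence $\widetilde u$ and $u$ have the same Fourier coefficients of order $|j|\le N$. Consequently,
\[
f_1(x)=f_{N,\rho}(x)-\widetilde u(x)/|e^{ix}-1|^2
\]
gives $N$ consecutive increments the same covariance matrix as $f_0$ does.

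It remains to check that $f_1$ satisfies \eqref{e:class} with exponent $\alpha_0+\rho$. By \eqref{e:VP},
\[
|\widetilde u(x)|\le C\rho N^{\alpha_0-1}\min\{|Nx|^4,|Nx|^{-2}\}.
\]
Divided by the leading term $N^{-\rho}|x|^{-1-\alpha_0-\rho}$ of $f_{N,\rho}$, the correction $|f_1-f_{N,\rho}|$ is thus at most
\[
C\rho|Nx|^{\alpha_0+\rho-1}\min\{|Nx|^4,|Nx|^{-2}\}\le C\rho\min\{|Nx|^\beta,1\}.
\]
For small $c$, this is at most $\frac12\min\{K|x|^\beta,1\}$. Since $\rho>0$, the function $f_{N,\rho}$ is at least its leading term, so $f_1\ge0$. Together with \eqref{e:member}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Write $\tau_*=\tau_*(N,w)$ and $r=r_\beta(N,w)$.

$(i)$ Let $c_0\le1$, $N\ge1/c_0$ and $\tau=\lceil c_0\tau_*\rceil$. Since $\tau_*\le N$ and $\tau_*^{2\beta+1}\le Nw$,
\begin{equation}\label{e:lag}
n\ge\frac1{2c_0},\qquad \tau^{-\beta}\le c_0^{-\beta}r,\qquad \frac1{nw}\le\frac{2\tau_*}{Nw}\le2r^2 .
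\end{equation}
Take $c_0$ small and apply Lemma \ref{l:power}.

$(ii)$ Under the null hypothesis, let all paths have spectrum $f_0$. We alter $\lfloor\nu/2\rfloor$ of the paths in the intrafluid problem, and the smaller sample in the interfluid problem. If every altered path has exponent $\alpha_0\pm\rho$, then $\cH\ge2\rho/3$ from the exponents alone.

If $w>N^{2\beta}$, then $r=N^{-\beta}$. Give the altered paths the spectrum $f_1$ from the preceding proof. The law of the data is unchanged, so the power is at most $\epsilon$.

If $w\le N^{2\beta}$, take $\tau=\tau_*$ and $\rho=cr$. Then \eqref{e:member} applies, and $n\rho^2=c^2/w$. In the interfluid problem, give the altered paths the spectrum $f_{\tau,\rho}$. By Lemma \ref{l:LR}, the likelihood ratio $\Lambda$ of all the data satisfies
\begin{equation}\label{e:chi}
\bbE_0\Lambda^2\le(1+Cn\rho^2)^w\le e^{Cc^2}.
\end{equation}
In the intrafluid problem, give the altered paths the spectra $f_{\tau,\pm\rho}$, with independent fair signs. The likelihood ratio of this mixture satisfies
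\[
\bbE_0\Lambda^2\le(1+Cn^2\rho^4)^\nu\le e^{Cc^4}.
\]
In either case, the Cauchy--Schwarz inequality bounds the average power of a test $\phi$ by
\begin{equation}\label{e:CS}
\bbE_0[\Lambda\phi]\le\epsilon+(\bbE_0\Lambda^2-1)^{1/2}.
\end{equation}
This is at most $2\epsilon$ for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:adapt}]
Put $\ell=\log\log N$ and, in this proof, $w=\sqrt{\nu/\ell}\ge1$. For $\beta\in[\beta_-,\beta_+]$, let $\tau_\beta=(Nw)^{1/(2\beta+1)}$. Then $\widetilde r_\beta=\tau_\beta^{-\beta}$ and
\[
\tau_\beta\le N^{(1+\omega/2)/(1+2\beta_-)}=o(N/\log N).
\]

$(i)$ By Theorem \ref{t:size}, the size is at most
\[
\epsilon+C\sum_{\tau\in\mathcal T}(\tau/N)^{1/10}\le\epsilon+C(\log N)^{-1/10}.
\]
For large $N$, we have $\log(2|\mathcal T|/\epsilon)\le2\ell\le2\nu$. Applying Theorem \ref{t:LM} to the numerator and denominator of $\mathsf F$ shows that the critical value $x$ is at most $1+C/w$. Choose a power of two $\tau\in[\tau_\beta,2\tau_\beta)$, so that $\tau,2\tau\in\mathcal T$. By Lemma \ref{l:U}, with probability at least $1-\epsilon$,
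\[
S^2-xV\ge\bar\mu^2\Big(\frac{D^2}2-\frac C{nw}\Big)\ge\bar\mu^2\Big(\frac{D^2}2-C\widetilde r_\beta^{\,2}\Big)
\]
at both lags. By Lemma \ref{l:two}, this is positive at one of them once $\cH$ exceeds a large multiple of $\widetilde r_\beta$.

$(ii)$ Take $j_N=\lceil\sqrt{\log N}\rceil$ equally spaced points $\beta_j$ from $\beta_-$ to $\beta_+$. Put $\tau_j=\tau_{\beta_j}$, $n_j=N/\tau_j$ and $\rho_j=c\widetilde r_{\beta_j}$, so that $n_j\rho_j^2=c^2/w$. Distinct $n_j$ differ by a factor of at least $e^{2c'\sqrt{\log N}}$, where $c'>0$ depends only on $\beta_\pm$.

Let $\Lambda_j$ be the likelihood ratio of the intrafluid mixture in the preceding proof, built from $(\tau_j,\rho_j)$. Its alternatives lie in $\cC_{\beta_j}$ and have $\cH\ge2\rho_j/3$. Since $\nu/w^2=\ell$, Lemma \ref{l:LR} gives
\[
\bbE_0\Lambda_j^2\le(\log N)^{Cc^4},\qquad \bbE_0[\Lambda_j\Lambda_l]\le\exp\big\{C\ell e^{-c'\sqrt{\log N}}\big\}=1+o(1)\quad(j\ne l).
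\]
If $Cc^4<1/2$, the mixture $\Lambda=j_N^{-1}\sum_j\Lambda_j$ therefore satisfies $\bbE_0\Lambda^2\to1$. The claim follows from \eqref{e:CS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:est}]
For $k=1,2$, write $m^{(k)}=m(\bxi,k\tau)$ and $\zeta_k=\log\{\bar M(k\tau)/m^{(k)}\}$.

$(i)$ The assumptions force $\tau\to\infty$. For one path, the covariance of $\widetilde Y_{i,k\tau}(t+u)$ and $\widetilde Y_{i,l\tau}(t)$ is
\[
\gamma_{kl}(u)=\int_{-\pi}^\pi e^{iux}H_{k\tau}(x)\overline{H_{l\tau}(x)}f(x)\,dx=\sqrt{m^{(k)}m^{(l)}}\int_\bbR e^{iuy/\tau}g_\tau(y)\,dy,
\]
where $g_\tau$ is defined by the substitution $y=\tau x$ and vanishes outside $[-\pi\tau,\pi\tau]$. By \eqref{e:pbound} and dominated convergence, $g_\tau\to g$ in $L^2(\bbR)$, uniformly in $b_i$, where $|g(y)|^2=kl\,p_\alpha(ky)p_\alpha(ly)$. Parseval's identity gives
\[
\frac1{\tau m^{(k)}m^{(l)}}\sum_{u\in\mathbb Z}\gamma_{kl}(u)^2=2\pi\int|g_\tau|^2\to2\pi\int|g|^2 .
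\]
The terms with $|u|>\sqrt{N\tau}$ contribute $o(1)$ to the left-hand side. This is clear if $g_\tau$ is replaced by a fixed smooth, compactly supported function. It follows in general by approximating $g$ in $L^2$ and using Parseval's identity again.

Each remaining $u$ is the difference of $N(1+o(1))$ pairs of time indices. Hence
\[
\Cov\{M_i(k\tau),M_i(l\tau)\}=\frac2{N_{k\tau}N_{l\tau}}\sum_{t,t'}\gamma_{kl}(t-t')^2=\frac{m^{(k)}m^{(l)}}n\{\Omega_{kl}(\alpha)+o(1)\}.
\]
A fixed linear combination of the variables $\sqrt{\nu n}\{\bar M(k\tau)-\bbE\bar M(k\tau)\}/m^{(k)}$ is a centered quadratic form in standard Gaussian variables. By Lemma \ref{l:spec}$(ii)$, its eigenvalues are $O((\nu n)^{-1/2})$, so Lyapunov's theorem applies. The normalized bias is $O(\sqrt{\nu n}\,\tau^{-\beta})=o(1)$. Therefore $\sqrt{\nu n}\,(\zeta_1,\zeta_2)^T\stackrel d\to\mathcal N(0,\Omega(\alpha))$.

With probability tending to one, $A-\alpha=(\zeta_2-\zeta_1)/\log2$ and $m(\bE,k\tau)=\bar M(k\tau)$ for $k=1,2$. A Taylor expansion of $\log\kappa$ then gives $J(A)(\bE-\bxi)=(\zeta_1,\zeta_2)^T+O(|A-\alpha|^2)$. Since $\Omega$ is continuous, $(i)$ follows.

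$(ii)$ Take $c_0$ small. By Lemma \ref{l:spec}, Chebyshev's inequality and \eqref{e:lag} with $w=\nu$, we have $|\zeta_1|+|\zeta_2|\le Cr_\beta(N,\nu)$ with probability at least $1-\epsilon$. The claim follows from
\[
|A-\alpha|\le\frac{|\zeta_1|+|\zeta_2|}{\log2},\qquad |L-\log\sigma^2|\le|\zeta_1|+C|A-\alpha|\log N .
\]

$(iii)$ Compare $\nu$ paths of spectrum $f_0$ with $\nu$ altered paths. Use \eqref{e:chi} with $w=\nu$ if $\nu\le N^{2\beta}$, and Proposition \ref{p:floor} otherwise. For small $c$, the two laws are within total variation distance $1/2$, while the exponents differ by $cr_\beta(N,\nu)$. Under one of the two laws, any estimator errs by at least half this amount with probability at least $1/4$.
\end{proof}

\end{document}
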